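# Anti-Unwinding Attitude Maneuvers with Two Torques: Existence and Unavoidable Chattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many control torques a rigid spacecraft needs for rest-to-rest maneuvers whose rotation angle approaches the nearer equilibrium monotonically. The inertia is known, the torque is bounded, and no disturbance acts. First, it is shown that any two independent torques allow such a maneuver from every attitude, for every inertia matrix, and that one torque does not. Then, the attitudes from which two torques are forced to chatter are determined exactly. They are the rotations about the unactuated axis through less than an explicit critical angle, which exceeds $104^\circ$ for every physical body. At a small distance $\varepsilon$ from these attitudes, and with a sufficiently large fixed time limit, the least number of angular velocity ramps has order $\ln\ln(1/\varepsilon)$. The order is $\ln(1/\varepsilon)$ in a degenerate case that includes bodies symmetric about the unactuated axis.

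## I. Introduction

A reorientation maneuver should not turn a spacecraft farther than necessary, and it should remain possible after an actuator fails. Each requirement has a large literature.

The first requirement concerns unwinding. In [1], unwinding was related to the topology of the attitude space. Hybrid feedback [2] and sliding mode control [3] were later used to prevent it. In [4], Dong, Wu and Zhang gave the requirement a precise form for rest-to-rest maneuvers: the rotation angle must not increase if it starts in $(0,\pi]$, and must not decrease if it starts in $(\pi,2\pi)$. The same criterion was used in [5]. All these control laws use three torques.

The second requirement concerns underactuation. In [6], controllability with one, two and three torques was characterized. In [7] and [8], reorientation strategies with two torques were constructed. In [9], rest-to-rest motions were assembled from decoupling vector fields, and in [10] the total angle of rotations about two fixed axes was minimized. These maneuvers are free to move away from the target before they reach it. To our knowledge, it has not been asked whether the criterion of [4] can be met with fewer than three torques.

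This paper answers that question for a disturbance-free spacecraft with known inertia and bounded torque. The contributions are as follows. First, two torques are necessary and sufficient for anti-unwinding maneuvers from all attitudes (Theorem 1). Secondly, the attitudes from which every such two-torque maneuver chatters are found exactly (Theorem 2). Thirdly, sharp orders are obtained for the number of ramps needed near these attitudes in bounded time (Theorem 3). Finally, the duration of a small correction does not tend to zero with its angle if its Euler axis is fixed and has an unactuated component (Theorem 4). The maneuvers constructed are open-loop, while the negative results apply to every controller.

Chattering is familiar as a consequence of optimality [11], [12] or of a prescribed switching rule [13]. Here it is forced by feasibility alone. Several ingredients have precedents. We use decoupling directions as in [9], and oscillating inputs to create unactuated velocity as in [14]. Time reparametrization was used for approximate path following in [15]. The spiral in Theorem 1 reflects the focus-type characteristic points of surfaces in contact manifolds; see [16].

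Section II formulates the problem. Section III contains the constructions and the proofs. Section IV applies the results to the spacecraft of [4].

Throughout, $|\cdot|$ is the Euclidean norm, a dot between vectors is the inner product, and $\otimes$ is quaternion multiplication. For a unit vector $a$, $e^{\varphi a}$ is the quaternion $(\cos\varphi,a\sin\varphi)$. The positive constants $c$ and $C$ may change from line to line.

## II. Maneuver Problem Formulation for an Underactuated Rigid Spacecraft

### A. Attitude Error Kinematics and Dynamics

Let $q=(q_0,q_v)=(\cos\frac\theta2,\,e\sin\frac\theta2)$ be the error quaternion relative to a fixed target, with rotation angle $\theta$ and Euler axis $e$. The motion satisfies

$$
\dot q=\tfrac12 q\otimes\omega,\qquad \dot\omega=G(\omega)+J^{-1}u,\qquad G(\omega):=-J^{-1}(\omega\times J\omega),\tag{1}
$$

where $J$ is symmetric and positive definite. The torque $u$ is measurable and bounded, and takes values in a fixed subspace $\mathcal U\subset\mathbb R^3$. The number of torques is $\dim\mathcal U$.

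### B. Reduced Equations for Two Torques

Let $\dim\mathcal U=2$ and $D:=J^{-1}\mathcal U$. A unit normal $n$ of $D$ is called the *unactuated axis*. Identify $D$ isometrically with $\mathbb C$, so that $n\times$ is multiplication by $i$. Write

$$
\omega=w+zn,\qquad q_v=p+hn,\qquad A:=q_0+ih,\qquad w,p\in D.
$$

Then $|A|^2+|p|^2=1$, and (1) gives

$$
2\dot A=izA-p\bar w,\qquad 2\dot p=Aw-izp,\qquad \dot z=Q(w)+zL(\omega).\tag{2}
$$

Here $Q(w):=n\cdot G(w)$ is a quadratic form on $D$, and $L$ is linear. Every Lipschitz function $w$ for which (2) has a solution on a compact interval is produced by the bounded torque $u=J(\dot\omega-G(\omega))\in\mathcal U$. We therefore treat $w$ as the input.

A *ramp* is a time interval on which $w$ is affine. The torque is analytic on each ramp. The plane $\mathcal U$ is called *circular* if $Q\equiv0$. In that case $z\equiv0$ on all motions from rest, and only states with $z=0$ are considered.

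### C. Unwinding and Chattering

Since $q\mapsto-q$ preserves (1), we assume $q_0(0)\ge0$. The criterion of [4] then says that $q_0$ is nondecreasing, that is,

$$
q_v\cdot\omega\le0 .\tag{3}
$$

With two torques, $q_v\cdot\omega=p\cdot w+hz$. A trajectory satisfying (3) is called *descending*.

A vector function $f$ *chatters* at $t_0$ if, for some fixed vector $\ell$, the component $\ell\cdot f$ takes both signs on sets of positive measure in every interval $(t_0,t_0+\delta)$. A function is *piecewise analytic* if it has finitely many pieces, each analytic on a closed interval. Such a function never chatters.

### D. Control Objective

Fix $u_{\max}>0$. An *anti-unwinding maneuver* is a descending trajectory with $|u|\le u_{\max}$ that starts at rest and reaches $q=1$, $\omega=0$ in finite time. We want to know when one exists and how regular it can be.

If $(q,\omega,u)$ solves (1), so does $(q(kt),k\omega(kt),k^2u(kt))$ for $k>0$. This scaling preserves (3) and the number of ramps. Hence it suffices to construct maneuvers with bounded torque and then slow them down.

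## III. Maneuver Design

Unless stated otherwise, $\dim\mathcal U=2$. We begin with six lemmas. The first five treat initial attitudes with $p\neq0$, and the sixth treats $p=0$.

**Lemma 1.** *The form $Q$ is either zero or indefinite. It is zero exactly when $\mathcal U$ cuts the ellipsoid $y\cdot J^{-1}y=1$ in a circle.*

*Proof.* The vector $m=J^{-1}n$ is normal to $\mathcal U$. For $y=Jw\in\mathcal U$ we have $Q(w)=m\cdot(y\times Sy)$, where $Sy$ is the orthogonal projection of $J^{-1}y$ onto $\mathcal U$. In an orthonormal eigenbasis of $S$, with eigenvalues $s_1,s_2$, this equals $\pm|m|(s_2-s_1)y_1y_2$. ∎

Thus $Q$ always vanishes on two independent unit vectors. If $a$ is such a vector and $w$ stays parallel to it, then $z=0$ is preserved. The rest-to-rest *turn* from $q$ to $q\otimes e^{\varphi a}$ therefore takes two ramps with $|\dot w|=1$, and time $O(\sqrt\varphi)$. Along it,

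$$
p(\varphi)=p\cos\varphi+Aa\sin\varphi.\tag{4}
$$

Call a state *regular* if $p\ne0$ and $q_v\cdot\omega<0$.

**Lemma 2.** *Let $(q^\circ,\omega^\circ)$ be regular, and let $\mathcal O$ be a neighborhood of $q^\circ$. Every state sufficiently close to $(q^\circ,\omega^\circ)$ can be brought to rest in $\mathcal O$ by two descending ramps, with uniformly bounded duration and torque.*

*Proof.* Suppose that $Q\not\equiv0$. Since $Q$ is even, homogeneous and indefinite, the half-plane $p^\circ\cdot\xi<0$ contains points $\xi_\pm$ with $\pm(z^\circ+Q(\xi_\pm)/12)>0$. Let $\omega_1=w_1+z_1n$ be the initial velocity. For $\xi$ in the segment $[\xi_-,\xi_+]$ and large $K$, put

$$
w=(1-\tau)w_1+K\chi(\tau)\xi,\qquad \chi(\tau)=\min(\tau,1-\tau),\qquad \tau=K^2t\in[0,1].
$$

While $z$ stays in a fixed bounded set, $dz/d\tau=\chi^2Q(\xi)+O(1/K)$. So the solution exists for large $K$, the attitude changes by $O(1/K)$, and the final value of $z$ is $z_1+Q(\xi)/12+O(1/K)$. By the intermediate value theorem, some $\xi$ makes this value zero.

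For this $\xi$, the function $z-(1-\tau)z_1$ vanishes at both ends and is Lipschitz in $\tau$, uniformly in $K$. It is therefore $O(\chi)$, and

$$
q_v\cdot\omega=(1-\tau)\,q_v\cdot\omega_1+\chi\,\bigl(K\,p\cdot\xi+O(1)\bigr)\le0
$$

for large $K$. All estimates are uniform near $(q^\circ,\omega^\circ)$. If $Q\equiv0$, then $z\equiv0$, and any fixed $\xi$ in the half-plane works. ∎

**Lemma 3.** *For each $\lambda\in[0,1)$ there is a nonempty open set $\mathcal O\subset\{p\ne0,\ q_0>\lambda\}$ from which three descending turns, each with $\varphi\le1$, lead to $q=1$.*

*Proof.* Choose independent unit vectors $a,b\in D$ with $Q(a)=Q(b)=0$ and $a\cdot b\ge0$. Consider the three-leg path from $1$ to

$$
\Phi(s)=e^{s_1a}\otimes e^{s_2b}\otimes e^{s_3a},\qquad 0<s_j<\delta\le 1,
$$

where $\delta$ is so small that $q_0>\lambda$ along it. On each leg, the component of $q_v$ along the axis of that leg has derivative $q_0>0$. Its initial values on the three legs are

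$$
0,\qquad (a\cdot b)\sin s_1,\qquad \sin s_1\cos s_2+(a\cdot b)\cos s_1\sin s_2 .
$$

These are nonnegative. Hence $q_0$ decreases along the path, and the reversed path is descending.

After left translation and a common rotation, the partial derivatives of $\Phi$ are $e^{-s_2b}\otimes a\otimes e^{s_2b}$, $b$ and $a$. The first is $a$ rotated about $b$ through an angle $2s_2\in(0,\pi)$, so it lies outside $D$. Thus $\Phi$ has an open image. Removing the circle $p=0$ gives $\mathcal O$. ∎

**Lemma 4.** *Let $q^1,q^2$ be attitudes with $p\ne0$ and $q_0^1<q_0^2$. There is a smooth curve $\gamma$ from $q^1$ to $q^2$ with $\gamma'=\frac12\gamma\otimes W$, where $W\in D$ and $\gamma_v\cdot W<0$.*

*Proof.* Use the parameter $s\in[q_0^1,q_0^2]$. Let $H$ be smooth, with the prescribed end values of $h$ and with $s^2+H^2<1$. Set

$$
A=s+iH,\quad p=\sqrt{1-|A|^2}\,e^{i\psi},\quad \psi'=\frac{sH'-H}{1-s^2-H^2},\quad W=-\frac{2\overline{A'}}{\bar p},
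$$

where $\psi$ starts at $\arg p^1$. Then $2A'=-p\overline W$. Also $p'/p=-A\overline{A'}/|p|^2$, which is $2p'=AW$. These are the kinematic equations in (2) with $z=0$, and $\gamma_v\cdot W=-2$.

It remains to adjust the final value of $\psi$ modulo $2\pi$. The admissible functions $H$ form a nonempty convex set, so the attainable final values form an interval. By Green's theorem, raising $H$ lowers the final value by the integral of $2/(1-|A|^2)^2$ over the region between the two graphs. This integral tends to infinity as the graph approaches the unit circle over a fixed subinterval. Hence the interval is unbounded. ∎

**Lemma 5.** *Let $\mathcal K\subset\{q_0\ge0\}$ be a compact set of rest states with $p\ne0$, or a compact set of regular states. From each state in $\mathcal K$, finitely many descending ramps lead to rest at $q=1$. The number of ramps, the duration and the torque are bounded uniformly on $\mathcal K$.*

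*Proof.* Fix a rest state with attitude $q^\circ$ and $p^\circ\neq0$. Take $\mathcal O$ from Lemma 3 with $\lambda=q_0^\circ$. Join $q^\circ$ to a point of $\mathcal O$ by the curve of Lemma 4, parametrized by $s\in[0,1]$. We follow this curve with rapidly increasing speed:

$$
s(t)=-\mu^{-1}\ln\cos\mu t,\qquad V=\dot s=\tan\mu t,\qquad w=VW(s),
$$

until $s=1$. For small $t>0$ we have $|z|<V$. As long as $|z|\le V$,

$$
|\dot z|\le CV^2\le C\dot V/\mu,
$$

with $C$ independent of $\mu$. For $\mu>C$ this gives $|z|\le CV/\mu$ throughout. Therefore $dq/ds=\frac12q\otimes(W+O(1/\mu))$ and $q=\gamma+O(1/\mu)$. Fix $\mu$ so large that $q_v\cdot\omega\le-ct$ and the final attitude lies in $\mathcal O$.

The ratio $\omega(t)/t$ is the average of $\dot\omega$ over $[0,t]$. Hence both properties persist, with a smaller $c$, under uniformly small changes of $\dot w$ and small changes of the initial attitude. We may thus replace $w$ by one piecewise affine interpolant that works for all attitudes near $q^\circ$. The final state is regular. Lemma 2 brings it to rest in $\mathcal O$, and Lemma 3 finishes the maneuver. The bounds are uniform near $q^\circ$, and hence on $\mathcal K$.

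A compact set of regular states is reduced to the previous case by Lemma 2 and a finite covering. ∎

An attitude $q^*\neq1$ with $p^*=0$ and $q_0^*\ge0$ is called *axial*. For such an attitude put $\sigma=\operatorname{sgn}h^*$, so that its Euler axis is $\sigma n$, and define

$$
\alpha_\sigma:=\max_{d\in D,\ |d|=1}\bigl(-\sigma Q(d)\bigr).\tag{5}
$$

By Lemma 1, $\alpha_\sigma=0$ if $\mathcal U$ is circular, and $\alpha_\sigma>0$ otherwise.

**Lemma 6.** *Let a trajectory start at rest at an axial attitude $q^*$, and put $x(t)=\int_0^tw$. As $t\to0$, we have $p=\frac12A^*x+O(t^4)$ and*

$$
q_v\cdot\omega=\tfrac12\operatorname{Re}(A^*x\bar w)+h^*\int_0^tQ(w)\,ds+O(t^5).\tag{6}
$$

*Proof.* Variation of constants in (2) gives

$$
z(t)=\int_0^te^{\int_s^tL(\omega)}\,Q(w(s))\,ds,\qquad
p(t)=\frac12\int_0^te^{-\frac i2\int_s^tz}A(s)w(s)\,ds.\tag{7}
$$

Bounded torque implies $\omega=O(t)$. So $A=A^*+O(t^2)$, and both exponentials are $1+O(t^2)$. Substitute these estimates into (7) and into $p\cdot w+hz$. ∎

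### A. Number of Torques

**Theorem 1.** *For the spacecraft (1), with any $J$ and any $u_{\max}>0$, the following statements hold.*

*(i) If $\dim\mathcal U\ge2$, every initial attitude admits an anti-unwinding maneuver.*

*(ii) If $\dim\mathcal U=1$, there is an Euler axis such that no attitude with this axis and $0<\theta<\pi$ admits one.*

*Proof.* (i) We may assume $\dim\mathcal U=2$. By Lemma 5, it suffices to descend from an axial attitude $q^*$ to a regular state. There are two cases.

(a) Let $\mathcal U$ be noncircular. Take a maximizer $d$ in (5) and the Lipschitz input

$$
w=t\cos(\nu\ln t)\,d,\qquad \nu>\frac32+\frac{3q_0^*}{\alpha_\sigma|h^*|}.\tag{8}
$$

Then $x=\operatorname{Re}\bigl(t^{2+i\nu}/(2+i\nu)\bigr)d$, so $|x|\le t^2/\nu$. Also

$$
\int_0^ts^2\cos^2(\nu\ln s)\,ds=\frac{t^3}6+\frac12\operatorname{Re}\frac{t^{3+2i\nu}}{3+2i\nu}\ge\Bigl(\frac16-\frac1{4\nu}\Bigr)t^3 .
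$$

Since $x\bar w$ is real, (6) yields

$$
q_v\cdot\omega\le\Bigl[\frac{q_0^*}{2\nu}-\alpha_\sigma|h^*|\Bigl(\frac16-\frac1{4\nu}\Bigr)\Bigr]t^3+O(t^5),
$$

and the bracket is negative.

(b) Let $\mathcal U$ be circular. Take the Lipschitz spiral $w=t^{1-i\sigma\nu}$ with $\nu>2q_0^*/|h^*|$. Then $x\bar w=t^3/(2-i\sigma\nu)$, and

$$
q_v\cdot\omega=\frac{2q_0^*-\nu|h^*|}{2(4+\nu^2)}\,t^3+O(t^5).
$$

In both cases $q_v\cdot\omega<0$ for small $t>0$. Moreover, $|x|=t^2/\sqrt{4+\nu^2}$ at arbitrarily small times. At such a time $p\ne0$, so the state is regular.

(ii) Let the unit vector $b$ span $J^{-1}\mathcal U$. Write $\omega=vb+y$ with $y\perp b$, and let $g$ be the projection of $G(b)$ onto $b^\perp$. Then $\dot y=v^2g+O(|\omega||y|)$. If $g=0$, then $y\equiv0$. The body can rotate only about $b$, and any axis $e\perp b$ proves the claim.

If $g\ne0$, take $e=g/|g|$. Suppose that a descending trajectory leaves the initial rest state, and shift its departure time to zero. Then $E:=\int_0^tv^2>0$ for $t>0$, and Gronwall's inequality gives $y=(g+o(1))E$. Put $P=q_v\cdot b$, so that $P(0)=0$. Condition (3) gives $Pv\le-q_v\cdot y\le-cE$, while (1) gives $2\dot P=q_0v+O(E)$. Hence

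$$
\frac{d}{dt}P^2\le(-cq_0+C|P|)E<0
$$

for small $t>0$. This contradicts $P(0)=0$. ∎

### B. Critical Angle for Chattering

Both departures in the proof of Theorem 1(i) oscillate infinitely often. To decide when this is necessary, let $\mathcal C$ be the set of axial attitudes with $4\alpha_\sigma|h|<3q_0$. Equivalently,

$$
\mathcal C=\{e=\sigma n,\ \ 0<\theta<\theta_\sigma,\ \ \sigma=\pm1\},\qquad
\theta_\sigma:=2\operatorname{arccot}\frac{4\alpha_\sigma}3\in(0,\pi].\tag{9}
$$

**Theorem 2.** *Consider the spacecraft (1) with two torques, initially at rest at $q^*$.*

*(i) If $q^*\notin\mathcal C$, there is an anti-unwinding maneuver with piecewise analytic torque.*

*(ii) If $q^*\in\mathcal C$, then along every descending trajectory with bounded torque that leaves the rest state, both $\omega$ and $u$ chatter at the departure time.*

*Proof.* (i) By Lemma 5, only axial attitudes need to be treated. Let $d$ be a maximizer in (5), and take $w=(t-i\sigma t^2)d$. Since $d$ is an eigenvector of $Q$, we have $Q(w)=t^2Q(d)+O(t^4)$. Also $x\bar w=t^3/2+i\sigma t^4/6+O(t^5)$. By (6),

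$$
q_v\cdot\omega=\Bigl(\frac{q_0^*}4-\frac{\alpha_\sigma|h^*|}3\Bigr)t^3-\frac{|h^*|}{12}t^4+O(t^5).
$$

This is negative for small $t>0$, including at the critical angle. Since $p=A^*t^2d/4+O(t^3)\neq0$, the state is regular, and Lemma 5 applies.

(ii) Shift the departure time to zero. We first show that, for sufficiently small $\eta>0$ depending only on $q^*$, $J$ and $\mathcal U$, there is no unit vector $d\in D$ such that

$$
|w-vd|\le\eta v,\qquad v:=d\cdot w,\tag{10}
$$

holds for all small $t>0$.

Assume (10), so that $v\ge0$. Put $X=\int_0^tv$ and $E=\int_0^tv^2$. Both are positive for $t>0$, since otherwise $w$ and $z$ would vanish on an initial interval. From (7) and (5),

$$
\bigl|p-\tfrac12A^*Xd\bigr|\le\bigl(\tfrac\eta2+o(1)\bigr)X,\qquad
hz\ge-\bigl(\alpha_\sigma|h^*|+o(1)\bigr)(1+\eta^2)E .
$$

The first estimate gives $p\cdot w\ge(q_0^*/2-C\eta-o(1))Xv$. On $\mathcal C$ we have $2\alpha_\sigma|h^*|/q_0^*<3/2$. So for small $\eta$ and $t$, condition (3) implies

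$$
Xv\le\beta E\qquad\text{for some constant }0<\beta<\tfrac32 .
$$

Consequently,

$$
\frac d{dt}\bigl(EX^{-\beta}\bigr)=X^{-\beta-1}v\,(Xv-\beta E)\le0 .\tag{11}
$$

On the other hand, bounded torque gives $|\dot v|\le M$ near zero for some $M$. Since $v\ge0$, integrating $(v^2)^{\cdot}\le2Mv$ gives $v^2\le2MX$. Hence $E\le\sqrt{2M}\,X^{3/2}$, and $EX^{-\beta}\to0$ as $t\downarrow0$. A positive nonincreasing function cannot have this limit. Thus (10) is impossible.

Now divide $D$ by finitely many lines through the origin into sectors of small angle. A $D$-valued function that does not chatter stays, almost everywhere near $t=0$, in a closed half-plane bounded by each of these lines. It therefore stays in one closed sector. If $\omega$ did not chatter, this would give (10).

If $u$ did not chatter, then $J^{-1}u$ and $I(t):=\int_0^tJ^{-1}u$ would stay in a narrow sector with unit bisector $d$, and $d\cdot I$ would be nondecreasing. Put $\Omega(t)=\max_{[0,t]}|\omega|$. By (1),

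$$
|\omega-I|\le Ct\Omega^2,\qquad \Omega\le C\,d\cdot I+Ct\Omega^2 .
$$

Hence $\Omega=O(d\cdot I)$ and $\omega-I=o(d\cdot I)$. This gives (10) again, a contradiction. ∎

**Remark 1.** In principal axes, $G(d)=(k_1d_2d_3,\,k_2d_3d_1,\,k_3d_1d_2)$, where $k_1=(J_2-J_3)/J_1$ and cyclically. The triangle inequalities for a physical inertia matrix give $|k_j|\le1$. Hence $\alpha_\sigma\le1/\sqrt3$, and

$$
\theta_\sigma\ge2\arctan(3\sqrt3/4)>104^\circ .
$$

A quarter turn about the unactuated axis thus forces chattering for every physical body. If the torques act about the first two principal axes, then

$$
\cot\frac{\theta_\sigma}2=\frac{2|J_1-J_2|}{3J_3}.\tag{12}
$$

**Remark 2.** Disturbances cannot be admitted in Theorem 1(i) with two torques. At an axial attitude, any constant disturbance $u_{\rm d}$ with $\sigma\,n\cdot J^{-1}u_{\rm d}>0$ gives $hz\ge ct$ and $p\cdot w=O(t^3)$. Then (3) fails for every bounded control torque.

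### C. Switching and Duration Analysis

The set $\mathcal C$ is one-dimensional, but it affects the attitudes around it. Let $N_T(q)$ be the least number of ramps among anti-unwinding maneuvers from $q$ that consist of ramps and last at most $T$.

**Theorem 3.** *Consider the spacecraft (1) with two torques, and fix $q^*\in\mathcal C$ and $u_{\max}$. There is $T_0$ with the following property. For each $T\ge T_0$ there are $c,C>0$ such that, for all $q$ sufficiently close to $q^*$ with $\varepsilon:=|p|>0$:*

*(i) if $\mathcal U$ is noncircular, then $c\ln\ln(1/\varepsilon)\le N_T(q)\le C\ln\ln(1/\varepsilon)$;*

*(ii) if $\mathcal U$ is circular, then $c\ln(1/\varepsilon)\le N_T(q)\le C\ln(1/\varepsilon)$.*

*Proof.* We prove the upper bounds first. It suffices to reach a fixed compact set as in Lemma 5, with uniformly bounded duration and torque. One fixed time scaling then determines $T_0$. Let $\rho>0$ be small and $|q-q^*|\le\rho^2$. In (a) and (b), $o(1)$ refers to $\rho\to0$, uniformly in $q$, and $\rho$ is fixed once it is small enough.

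(a) *Upper bound in (i).* Fix two independent unit vectors on which $h^*Q<0$. Up to sign, one of them, $d$, satisfies $p(0)\cdot d\ge c\varepsilon$. Define

$$
r_0=\frac{2\,p(0)\cdot d}{q_0^*},\qquad r_{k+1}=r_k^{4/5},
$$

and let $m$ be the first index with $r_m\ge\rho$. Then $r_m\le\rho^{4/5}$ and $m\le C\ln\ln(1/\varepsilon)$.

Take $w=\dot r\,d$ with $r(0)=r_0$, and alternate the following moves of the scalar $r$. Each move consists of two ramps of equal length, and begins and ends with $\dot r=0$.

- Fast move $k$, for $0\le k\le m$: go from $r_k$ to $r_k/2$ with $|\ddot r|=1$. This adds $\frac23(r_k/2)^{3/2}$ to $\int\dot r^2$.
- Slow move $k$, for $0\le k<m$: go from $r_k/2$ to $r_{k+1}$ in time $r_k^{1/20}$. Here $|\dot r|\le2r_k^{3/4}$ and $|\ddot r|\le1$.

Since $r_k/r_{k+1}\le1/2$ for $k<m$, the total duration and $\max|w|$ are $o(1)$. So the solution exists, $z=o(1)$, and $A=A^*+o(1)$. The first formula in (7) holds for any start from rest, and gives

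$$
hz\le-c\int_0^t\dot r^2 .\tag{13}
$$

Up to the end of fast move $k$, the total variation of $r$ is at most $Cr_k$. Hence $|p|\le Cr_k$ by (2). Moreover,

$$
\frac d{dt}\Bigl(p\cdot d-\frac{q_0^*r}2\Bigr)=\frac{q_0-q_0^*}2\,\dot r+O(|z||p|),
$$

so $p\cdot d=q_0^*r/2+o(1)\,r_k$ up to that time.

During fast move $k$ we therefore have $p\cdot d\ge cr_k$ and $\dot r\le0$, and (3) follows from (13). During slow move $k$,

$$
p\cdot w+hz\le Cr_{k+1}r_k^{3/4}-cr_k^{3/2}=Cr_k^{31/20}-cr_k^{3/2}<0 .
$$

After $4m+2$ ramps, the state satisfies $w=0$, $|z|\le1$, $|p|\ge c\rho$ and $hz\le-c\rho^{3/2}$. These conditions define a compact set of regular states.

(b) *Upper bound in (ii).* Since $h^*\neq0$, there is a unit complex number $\zeta$ with $\operatorname{Re}\zeta<0<\operatorname{Re}(A^*\zeta)$. Put $\kappa=|\operatorname{Re}\zeta|/2$. From the current attitude, make the turn about $a=\zeta p/|p|$ up to $\varphi=\kappa|p|$. By (4), it satisfies

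$$
p(\varphi)\cdot a=-2\kappa|p|\cos\varphi+q_0\sin\varphi<0,
$$

so it is descending. While $|p|\le\rho$ and $A=A^*+o(1)$, it multiplies $|p|$ by $|1+\kappa A^*\zeta|+o(1)$, which lies in $[1+c,2]$.

Repeat until $|p|\ge\rho$. The growth is geometric, so by induction the total displacement is $O(\rho)$ and $A=A^*+o(1)$ remains true. The total duration is $O(\sqrt\rho)$. After $O(\ln(1/\varepsilon))$ turns, the body is at rest with $\rho\le|p|\le2\rho$.

For the lower bounds, note that (1) gives $|J\omega|\le u_{\max}T$. Thus $|\omega|\le R$ and $|\dot w|\le R$, with $R$ independent of the maneuver.

(c) *Lower bound in (i).* Choose $\tau_0>0$ such that, for initial states with $|\omega|\le R$ and slopes $|v|\le R$, the solution with $\dot w=v$ exists and is analytic in all its data up to time $2\tau_0$. Subdividing a maneuver with $N$ ramps gives $N'\le N+T/\tau_0$ ramps of length at most $\tau_0$.

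Let $\Gamma$ be the set of rest states over a compact subarc of $\mathcal C$ that has $q^*$ in its interior. Let $\Sigma$ consist of all $(y,\xi,v,\tau)$ such that $y\in\Gamma$, $\xi$ is a state with $|\omega|\le R$, $|v|\le R$, $0\le\tau\le\tau_0$, and the ramp of slope $v$ from $\xi$ is descending on $[0,\tau]$. The set $\Sigma$ is compact. It is subanalytic, because projections of bounded subanalytic sets and complements of subanalytic sets are subanalytic [17].

On $\Sigma$ define $f=|\xi-y|$ and $g=|\xi(\tau)-y|$, where $\xi(\tau)$ is the end of the ramp. Suppose that $f=0$. By Theorem 2(ii), a descending ramp cannot leave $y$, so $g=0$.

We now use the Łojasiewicz inequality [17, Theorem 6.4]. It states that if $f,g$ are nonnegative continuous subanalytic functions on a compact subanalytic set, and $g$ vanishes wherever $f$ does, then $g\le Cf^\delta$ for some $C\ge1$ and $\delta\in(0,1)$.

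Choose $y\in\Gamma$ within $2\varepsilon$ of the initial state, and apply this inequality to each ramp in turn. The target has positive distance from $\Gamma$, so

$$
c\le C^{1/(1-\delta)}(2\varepsilon)^{\delta^{N'}} .
$$

Taking logarithms twice gives $N\ge c\ln\ln(1/\varepsilon)$ for small $\varepsilon$.

(d) *Lower bound in (ii).* Here $z\equiv0$. While $|p|\le\rho$, the total variation of $A$ is at most $\rho RT/2$. Fix $\rho$ so small that, for $q$ near $q^*$, this keeps $q_0\ge q_0^*/2$ and $A\neq1$. Then $|p|$ must reach $\rho$. Consider the interval that ends at the first such time and begins at the last earlier time with $|p|=\varepsilon$. On it, write $p=|p|e^{i\psi}$ with $\psi$ continuous. Since $w=2\dot p/A$, condition (3) becomes

$$
\frac d{dt}\ln|p|\le-\frac h{q_0}\,\dot\psi .\tag{14}
$$

Discard the ramps with $w\equiv0$. Split each remaining ramp into at most two parts with $w\neq0$ in their interiors. On each part, $\arg w$ varies by at most $\pi$. Since $p\cdot w\le0$, the oscillation of $\psi$ is then at most $2\pi$. The function $h/q_0$ and its total variation are uniformly bounded. Integrating (14) by parts shows that $\ln|p|$ increases by at most $C$ on each part. Hence $\ln(\rho/\varepsilon)\le2CN$. ∎

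The last result concerns small corrections.

**Theorem 4.** *Consider the spacecraft (1) with two torques. There are $\theta_1,C>0$, depending only on $J$ and $\mathcal U$, such that every anti-unwinding maneuver of duration $T$, with initial Euler axis $e$ and initial angle $\theta_0\in(0,\theta_1]$, satisfies*

$$
|n\cdot e|\le C\bigl(u_{\max}T^2+\sqrt{u_{\max}\theta_0}\;T\bigr).
$$

*If $\mathcal U$ is circular, the term $u_{\max}T^2$ can be omitted.*

*Proof.* Let $\Omega=\max|\omega|$, and extend $q$ to $\mathbb R$ by constants. Monotonicity gives $|q-1|\le\theta_0/2$. By (1), $|\dot q|=|\omega|/2$ and $|\ddot q|\le C(u_{\max}+\Omega^2)$. Landau's inequality $\sup|\dot f|^2\le2\sup|f|\sup|\ddot f|$, applied to $f=q-1$, gives $\Omega^2\le C\theta_0(u_{\max}+\Omega^2)$. Thus $\Omega^2\le Cu_{\max}\theta_0$ for small $\theta_0$.

By (2), $|z|\le C\Omega^2T$ and $2|\dot h|\le|z|+|p||w|$. Therefore

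$$
|n\cdot e|\sin\frac{\theta_0}2=|h(0)|\le C\bigl(\Omega^2T^2+\theta_0\Omega T\bigr),
$$

and the first term is absent when $z\equiv0$. Division by $\theta_0$ completes the proof. ∎

**Remark 3.** Without (3), the minimum duration tends to zero with $\theta_0$. Indeed, for every $\delta$, the six-turn products $\Phi(s)\otimes\Phi(s')^{-1}$ from Lemma 3 cover a neighborhood of $1$. With (3) and a fixed axis satisfying $n\cdot e\neq0$, the duration stays bounded away from zero. For a circular torque plane it grows at least like $\theta_0^{-1/2}$. Matching upper bounds on the duration are not claimed.

## IV. Example

We evaluate the results for the inertia matrix used in [4],

$$
J=\begin{bmatrix}20&0&0.9\\0&17&0\\0.9&0&15\end{bmatrix}\ \mathrm{kg\cdot m^2}.
$$

Suppose that the torque about the second body axis is lost. Then $n=[0\ 1\ 0]^{\mathrm T}$, and the principal moments in the torque plane are $17.5\pm\sqrt{7.06}$. By (5) and (12),

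$$
\alpha_\pm=\sqrt{7.06}/17\approx0.156,\qquad \theta_\pm\approx156.5^\circ .
$$

*Scenario A.* Both reorientations simulated in [4] have $p(0)\neq0$. By Lemma 5, in the absence of disturbance each can still be performed without unwinding, using finitely many ramps.

*Scenario B.* A rotation of $170^\circ$ about the failed axis exceeds the critical angle. By Theorem 2(i), it admits an anti-unwinding maneuver with piecewise analytic torque.

*Scenario C.* A rotation of $90^\circ$ about the failed axis lies in $\mathcal C$. The input (8) with $\nu=21$ starts an anti-unwinding maneuver. By Theorem 2(ii), no bounded torque performs such a maneuver without chattering.

## V. Conclusion

For a disturbance-free rigid spacecraft with known inertia, anti-unwinding rest-to-rest maneuvers exist from all attitudes exactly when at least two independent torques are available. With two bounded torques, chattering is unavoidable precisely for rotations about the unactuated axis below the angle (9). Unlike the chattering of a sign function in a sliding mode law, it cannot be removed by changing the controller. Near these attitudes, and within a sufficiently large fixed time, the required number of ramps grows doubly logarithmically for a noncircular torque plane and logarithmically for a circular one.
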